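# How Much Variance Can Interleaving Remove? Sharp Limits for the Coupled Estimator

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The coupled estimator of the maximum expected value selects a random variable with one sample set and evaluates it with a second, overlapping set. Interleaving averages over the two assignments of these roles, and has been said to reduce the variance by up to one half. This paper finds the true limit for independent random variables and equally sized sets. At every coupling ratio, interleaving divides the variance by at most 3, and the factor 3 is attained. For $K$ sets with a common shared part, we determine the largest factor exactly; it is asymptotic to $K^2/2$. For sample averages with $m\ge2$ unshared samples per set, the factor is at most $(\frac12+o(1))\sqrt{m/(m-1)}\,K^{3/2}$, which is asymptotically attained by disjoint sets. For averages of Gaussian samples it is at most $6K$, and at most $K$ when the variances are equal.

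## KEYWORDS

Maximum Expected Value; Coupled Estimator; Interleaving; Variance Reduction; Lower Bounds

## 1 INTRODUCTION

Value-based reinforcement learning repeatedly estimates the maximum expected value (MEV) of several random variables (RVs). The largest sample average is biased upwards. The double estimator [13] selects with one half of the data and evaluates with the other, and is biased downwards. The coupled estimator (CE) of He and Guo [5] moves between the two by letting the sets share a fraction $\eta$ of the data.

He and Guo also propose *interleaving*: exchange the two sets and average the two estimates. This leaves the bias unchanged. They put the resulting variance reduction at up to one half [5, Sections 1 and 3.4]. The proof is omitted, and the supporting simulations use Gaussian RVs of equal variance.

One half is what averaging two uncorrelated estimates would give. These two estimates can, however, be negatively correlated. A set that is lucky for an inferior RV lowers one estimate by selecting that RV, and raises the other by overvaluing it. This paper determines how far such cancellation can go.

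The contributions, for independent RVs and equally sized sets, are: (1) a proof that interleaving always leaves at least one third of the variance, an example that leaves exactly one third, and the exact limit for any number $K$ of sets (Theorem 3.2); (2) a proof that one half is a valid limit for averages of equal-variance Gaussian samples (Theorem 4.2), although other laws beat it at every sample size and every $\eta<1$ (Section 5); (3) a limit of order $K^{3/2}$ for sample averages with at least two unshared samples, whose leading constant is sharp for disjoint sets (Theorem 4.5). No upper bound on the reduction depends on the number of RVs.

## 2 INTERLEAVED MEV ESTIMATION

This section formulates the problem, derives the two variances to be compared, and reviews related bounds.

### 2.1 Notations and Problem Formulation

Let $X_1,\dots,X_N$, $N\ge2$, be independent RVs with finite variances. Fix $K\ge2$ and put $L=K-1$. Each RV has $n\ge0$ shared samples and $K$ private blocks of $m\ge1$ samples, all independent. The set $S_k$ lists the shared samples followed by the $k$-th block. The coupling ratio is $\eta=n/(n+Km)$.

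Let $U^k_j=\hat\mu_j(S_k)$. Here $\hat\mu_j$ is any square-integrable function of the samples of $X_j$, the same for every $k$. Let $J_k=\arg\max_jU_j^k$, with ties going to the smallest index. Define

$$T_k=\frac1L\sum_{l\ne k}U^l_{J_k},\qquad \bar T=\frac1K\sum_{k=1}^KT_k .$$

For $K=2$, $T_1$ is CE and $\bar T$ is interleaved CE [5, Eqs. 9 and 15]. For $n=0$, apart from the treatment of ties, $T_1$ is the ensemble estimator of [11] and $\bar T$ is van Hasselt's low-variance cross-validation estimator [14].

**Definition 2.1.** When $\operatorname{Var}T_1>0$, the *gain* of interleaving is $\Gamma=\operatorname{Var}T_1/\operatorname{Var}\bar T$.

### 2.2 A Formula for the Gain

Given the shared samples, $U^1,\dots,U^K$ are i.i.d. vectors with independent coordinates, and $T_1$ and $\bar T$ have the same conditional mean. By the law of total variance, a constant that is at least 1 and bounds the conditional gain also bounds $\Gamma$.

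*In proving upper bounds on $\Gamma$, we therefore condition on the shared samples throughout.* For sample averages, each coordinate is then a sum of $m$ i.i.d. terms, once the shared contribution is divided among them.

Let $U,V$ be independent copies of $U^1$, and let $J=J(U)$ be the selected index. Write $\nu_j=\mathbb EU_j$, $\sigma_j^2=\operatorname{Var}U_j$ and $p_j=\mathrm P(J=j)$. Indices with $p_j=0$ play no role and are deleted. The Hoeffding decomposition [6] of $V_{J(U)}-\mathbb E\nu_J$ is $a(U)+b(V)+g(U,V)$, where

$$a(U)=\nu_J-\mathbb E\nu_J,\qquad b(V)=\sum_jp_j(V_j-\nu_j),$$

$$g(U,V)=\sum_j(\mathbf 1\{J(U)=j\}-p_j)(V_j-\nu_j).$$

With $a=a(U)$ and $b=b(U)$, put

$$A=\mathbb Ea^2,\qquad B=\mathbb Eb^2=\sum_jp_j^2\sigma_j^2,\qquad C=-\mathbb E[ab],$$

$$R=\mathbb E(a+b)^2=A+B-2C,$$

$$D=\mathbb Eg(U,V)^2=\sum_jp_j(1-p_j)\sigma_j^2,\qquad H=\mathbb E[g(U,V)g(V,U)].$$

**Lemma 2.2.** *In the conditional model,*

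$$L\operatorname{Var}T_1=LA+B+D,\qquad KL\operatorname{Var}\bar T=LR+D+H.\tag{1}$$

*Proof.* After subtracting $\mathbb E\nu_J$, the estimators $T_1$ and $\bar T$ become

$$a(U^1)+\frac1L\sum_{l\neq1}\big(b(U^l)+g(U^1,U^l)\big),\qquad \frac1K\sum_k(a+b)(U^k)+\frac1{KL}\sum_{k\ne l}g(U^k,U^l).$$

The function $g$ has mean zero given either argument. Hence $g(U^k,U^l)$ is uncorrelated with every function of a single vector, and with the $g$-terms of every other unordered pair. Expanding the squares gives (1). □

### 2.3 Miscellaneous Related Bounds

Van Hasselt [14] studies upper bounds on the variance of cross-validated MEV estimators. Viakhirev et al. [15] find sharp bounds on their bias.

For general learners, cross-validation is no worse than one hold-out split [1], and stability yields a reduction by a factor close to $K$ [8]. Du et al. [2] and Pintelas [12] give sharp upper bounds on its mean squared error about the average risk of the fitted models. These results guarantee that averaging helps, but they do not limit how much it can help. In particular, for two folds the lower side of the two-sided bound in [12, Corollary 3] is zero.

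Nachum et al. [10] prove lower bounds on the error for a worst-case distribution, whereas our inequalities hold for each distribution. Eve et al. [3] observe gains above the number of splits in experiments with anticorrelated fold errors. We know of no earlier proved upper bound on $\Gamma$.

## 3 THE LARGEST GAIN

By (1), a large gain requires $a$ and $b$ to cancel. We first show that cancellation forces $D$ and $H$ to be large, and then derive the exact limit.

### 3.1 A Switching Inequality

For $i\neq j$, define

$$w_{ji}=-\operatorname{Cov}(U_j,\mathbf 1\{J=i\}),\qquad d_j=\operatorname{Cov}(U_j,\mathbf 1\{J=j\})=\sum_{i\ne j}w_{ji}.$$

With the other coordinates fixed, $\mathbf 1\{J=i\}$ is nonincreasing in $U_j$. Independence and Chebyshev's association inequality therefore give $w_{ji}\ge0$.

Put $C_j=-p_j\operatorname{Cov}(a,U_j)$, so that $C=\sum_jC_j$. Expanding the definitions gives

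$$C_j=\sum_{i\ne j}w_{ji}\,p_j(\nu_i-\nu_j),\qquad H=\sum_j\Big(d_j^2+\sum_{i\ne j}w_{ji}w_{ij}\Big).\tag{2}$$

In particular, $H\ge\sum_jd_j^2\ge0$.

**Lemma 3.1.** $C\le H\le D$.

*Proof.* The selected coordinate is the largest, so for $i\ne j$,

$$0\le\mathbb E\big[(U_j-U_i)\mathbf 1\{J=j\}\big]=d_j+w_{ij}-p_j(\nu_i-\nu_j).\tag{3}$$

Multiply by $w_{ji}\ge0$ and sum over all ordered pairs $i\ne j$. By (2), the result is $0\le H-C$. The Cauchy–Schwarz inequality gives $H\le D$. □

### 3.2 The Exact Limit

**Theorem 3.2.** *In the setting of Section 2.1,*

$$\Gamma\le G_K:=K\,\frac{K^2-2+\sqrt{(K^2-2)^2-(4K-5)(2K-3)}}{2(2K-3)}.$$

*For every $K,N,n,m$, equality holds for some RVs and some unbiased estimators $\hat\mu_j$. When $n=0$ and $m=1$, these estimators are the sample averages.*

Thus $G_2=3$, $G_3\approx6.15$ and $G_K\sim K^2/2$. For $K=2$, the bound is equivalent to $\operatorname{Corr}(T_1,T_2)\ge-1/3$.

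*Proof.* The quadratic

$$4L(1-\kappa)(L-\kappa)-(2L-2+\kappa)^2=(4K-5)\kappa^2-4(K^2-2)\kappa+4(2K-3)$$

is positive at $\kappa=0$ and negative at $\kappa=1$. Its root in $(0,1)$ is $\kappa=K/G_K$. For this root put $x=\sqrt{L(1-\kappa)}$ and $y=\sqrt{L-\kappa}$, so that $2xy=2L-2+\kappa$. Then

$$(LR+D+H)-\kappa(LA+B+D)=\mathbb E(xa+yb)^2+(1-\kappa)(D-C)+(H-C).\tag{4}$$

All three terms on the right are nonnegative by Lemma 3.1. The bound follows from (1).

For equality, let $\hat\mu_j$ return the last sample, which is private, so that conditioning changes nothing. Let $X_1$ be Bernoulli with mean $p=x/(x+y)$, let $X_2\equiv1$, and let any further RVs equal $-1$. Then $J=1$ exactly when $U_1=1$, and

$$a=-(1-p)(U_1-p),\qquad b=p(U_1-p),\qquad C=D=H=p^2(1-p)^2.$$

Every term on the right of (4) vanishes. □

**Insights on the limit.** Raising the coordinate of $U$ that $V$ selects can only make $U$ select it too, and this raises $V_{J(U)}$ to $\max_jV_j$. Lemma 3.1 records that positive association, which offsets part of any cancellation. The tie in the example is inessential: with $X_2\equiv1-\epsilon$, the gain tends to $G_K$ as $\epsilon\downarrow0$.

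## 4 THE LARGEST GAIN WITH SAMPLE AVERAGES

The extremal estimate above takes two values, which a nonconstant average of two or more samples cannot do. We now measure the effect of this obstruction, first for Gaussian RVs and then for general ones.

### 4.1 The Noise Left after Selection

Put $e_j=\mathbb E\operatorname{Var}(U_j\mid J)$.

**Lemma 4.1.** *The following hold.*

1. $R\ge\mathbb E\operatorname{Var}(b\mid J)\ge\sum_jp_j^2e_j$.
2. *Some function $q$ with at most two values has $\mathbb E(U_j-q(U_j))^2\le e_j$.*
3. $\sum_{i\ne j}w_{ji}^2/p_i\le p_j\sigma_j^2$.
4. $(1-p_j)\sigma_j^2-e_j\le d_j^2/p_j\le(1-p_j)\sigma_j^2$.

*Proof.* (1) The first inequality holds because $a$ is a function of $J$. Given $J=i$ and $U_i=u$, the other coordinates are independent, and each is conditioned to lie below $u$ (strictly or weakly, according to its index). Their conditional means are nondecreasing in $u$. Given only $J=i$, the covariance of two distinct coordinates is thus that of two nondecreasing functions of $U_i$, so it is nonnegative. This gives the second inequality.

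(2) Let $U_{-j}$ denote the other coordinates. The pair $(U_{-j},\mathbf 1\{J=j\})$ determines $J$, so

$$e_j\ge\mathbb E\operatorname{Var}(U_j\mid U_{-j},\mathbf 1\{J=j\}).$$

For fixed $U_{-j}$, the corresponding conditional mean is a function of $U_j$ with at most two values. Choose a value of $U_{-j}$ for which its mean squared error is at most the average.

(3) Let $F_i$ be the indicator that $i$ is selected when coordinate $j$ is removed, and let $\xi=\mathrm P(J=j\mid U_{-j})$. Then $\mathbf 1\{J=i\}=F_i(1-\mathbf 1\{J=j\})$ and $\mathbb E[F_i(1-\xi)]=p_i$. Applying Cauchy–Schwarz first conditionally on $U_{-j}$ and then unconditionally,

$$w_{ji}=\mathbb E\big[F_i(U_j-\nu_j)(\mathbf 1\{J=j\}-\xi)\big]\le\sigma_j\mathbb E\big[F_i\sqrt{\xi(1-\xi)}\big]\le\sigma_j\sqrt{p_i\,\mathbb E[F_i\xi]}.$$

Now use $\sum_{i\neq j}\mathbb E[F_i\xi]=p_j$.

(4) The upper bound is Cauchy–Schwarz. The lower bound follows from part 3 and

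$$\sigma_j^2-e_j=\operatorname{Var}\mathbb E[U_j\mid J]=d_j^2/p_j+\sum_{i\ne j}w_{ji}^2/p_i.\qquad\square$$

### 4.2 Gaussian RVs

We use the classical one-bit quantization bound [9]: if $Z$ is standard normal and $q$ takes at most two values, then $\mathbb E(Z-q(Z))^2\ge1-2/\pi$.

**Theorem 4.2.** *For sample averages of independent Gaussian RVs, $\Gamma\le6K$ at every coupling ratio. If the variances are equal, then $\Gamma\le K$, and this bound is approached with $n=0$ as $N\to\infty$.*

*Proof.* Put $\gamma=2/\pi$. Parts 1 and 2 of Lemma 4.1 give $\operatorname{Var}\mathbb E[b\mid J]\le\gamma B$. Since $a$ is a function of $J$, we obtain $C^2\le\gamma AB$, and hence $R\ge(1-\gamma)\max(A,B)$. Thus $LA+B\le2LR/(1-\gamma)\le6LR$, and (1) gives the first bound.

Suppose all coordinates have variance $\sigma^2>0$. The smooth function $\Psi(\nu)=\mathbb E\max_jU_j$ has $\partial_i\Psi=p_i$. Differentiating the Gaussian density gives $w_{ji}=-\sigma^2\partial_j\partial_i\Psi=w_{ij}$. Exchanging the noises of two coordinates shows that $\nu_i\ge\nu_j$ implies $p_i\ge p_j$. By (2),

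$$C=-\sum_{i<j}w_{ij}(p_i-p_j)(\nu_i-\nu_j)\le0.$$

So $R\ge A+B$, and (1) gives $\Gamma\le K$.

Finally, take $n=0$ and all means zero. Then $A=0$, $R=B=\sigma^2/N$ and $D=\sigma^2(1-1/N)$. By symmetry and (2),

$$H=\frac{(\mathbb E\max_jU_j)^2}{N-1}\le\frac{2\sigma^2\ln N}{N-1}.$$

Hence $\Gamma\to K$. □

### 4.3 General RVs

In this subsection $m\ge2$ and $\lambda=(m-1)/m$. The next lemma treats a sum that is almost determined by $J$. Unless it is nearly always selected, it must be selected through a rare jump in one summand. Occasional double jumps then leave noise that $J$ cannot explain. The lemma is in the spirit of the Friedgut–Kalai–Naor theorem [4], and its first-passage step follows Hoffmann-Jørgensen [7].

**Lemma 4.3.** *For every $\epsilon\in(0,1/2)$ there is $\delta\in(0,\epsilon)$, depending only on $\epsilon$, with the following property. If $U_j$ is a sum of $m\ge2$ i.i.d. terms, $p_j\le1-\epsilon$ and $e_j<\delta\sigma_j^2$, then*

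$$p_j<\epsilon\qquad\text{and}\qquad e_j\ge(1-\epsilon)\,\lambda p_j\sigma_j^2/2.$$

*Proof.* Otherwise there is a sequence of counterexamples with $e_j/\sigma_j^2\to0$, along which $m$ and $N$ may vary. Drop the subscript $j$, and pass to a subsequence on which $p$ converges. Write $Z=U_j-\nu_j=Y_1+\dots+Y_m$, with centred i.i.d. summands.

By Lemma 4.1(4), eventually $d>0$. Rescale all coordinates so that $\mathbb E[Z\mid J=j]=d/p=1$. The same inequality then gives $(1-p)\sigma^2=(1+o(1))p$. Consequently

$$\mathbb E\big[(Z-1)^2\mathbf 1\{J=j\}\big]\le e=o(p).\tag{5}$$

*Case 1: $\lim p>0$.* The variances are bounded, so along a subsequence $Z$ converges in law to a variable $Z_\infty$ of mean zero. By (5), $Z_\infty$ has an atom at 1, so it is not constant. By Lemma 4.1(2), it has at most two support points.

On the other hand, $Z_\infty$ is distributed as a sum of at least two i.i.d. terms. If $m$ is constant along a subsequence, take a subsequential limit of the summands. If $m\to\infty$, do the same with two groups of $\lfloor m/2\rfloor$ summands; a leftover summand has vanishing variance. A nonconstant sum of at least two i.i.d. terms has at least three support points, a contradiction.

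*Case 2: $p\to0$.* Now $\sigma^2\sim p$. Fix $t\in(0,1/8)$. By (5),

$$\mathrm P(J=j,\ |Z-1|<t)=(1-o(1))p.\tag{6}$$

Suppose that $Z>1-t$ while every summand is at most $1-3t$. The first partial sum to exceed $t$ is at most $1-2t$, so the remaining summands add up to more than $t$. By Kolmogorov's and Chebyshev's inequalities, this has probability at most $(\sigma^2/t^2)^2=o(p)$. Thus $r=\mathrm P(Y_1>1-3t)$ satisfies

$$(1-o(1))p\le mr\le\sigma^2/(1-3t)^2=o(1).$$

Consider the event that exactly two summands exceed $1-3t$ and the others add up to at least $-t$. It shows that

$$\mathrm P(Z>2-7t)\ge\binom m2r^2\Big(1-mr-\frac{\sigma^2}{t^2}\Big)\ge(1-o(1))\frac{\lambda p^2}2.$$

The function $\psi(z)=\mathrm P(J=j\mid Z=z)$ is nondecreasing. The left side of (6) is at most $\psi(1+t)\sigma^2/(1-t)^2$, so $\psi(1+t)\ge(1-o(1))(1-t)^2$. Since $2-7t>1+t$, (5) yields

$$e\ge(1-o(1))(1-7t)^2(1-t)^2\,\lambda p^2/2.$$

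Choose $t$ small in terms of $\epsilon$. As $\sigma^2\sim p\to0$, both conclusions eventually hold, a contradiction. □

**Lemma 4.4.** *For every $\beta>1$ there is a constant $c_\beta$, depending only on $\beta$, such that whenever each coordinate is a sum of $m\ge2$ i.i.d. terms,*

$$\max(A,B)\le c_\beta R+\beta W,\qquad\text{where }W=\sqrt{R(D+H)/\lambda}.$$

*Proof.* Fix $\epsilon\in(0,1/20)$ and take $\delta$ from Lemma 4.3. Put $B_j=p_j^2\sigma_j^2$. We divide the indices into three groups.

*Indices with $p_j\le1-\epsilon$ and $e_j\ge\delta\sigma_j^2$.* By Lemma 4.1(1), these contribute at most $R/\delta$ to $B$.

*Indices with $p_j\le1-\epsilon$ and $e_j<\delta\sigma_j^2$.* Lemmas 4.3 and 4.1(4) give

$$p_j^2e_j\ge(1-\epsilon)\lambda p_j^3\sigma_j^2/2,\qquad p_j(1-p_j)\sigma_j^2+d_j^2\ge(2-3\epsilon)p_j\sigma_j^2.$$

The product of the left sides is at least $(1-2\epsilon)^2\lambda B_j^2$. Their sums over $j$ are at most $R$ and $D+H$, respectively. By Cauchy–Schwarz, this group contributes at most $W/(1-2\epsilon)$.

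*An index $h$ with $p_h>1-\epsilon$.* There is at most one. For any index set $I$, write $B_I=\sum_{j\in I}B_j$ and $C_I=\sum_{j\in I}C_j$. Then

$$B_I-C_I=\operatorname{Cov}\Big(a+b,\sum_{j\in I}p_jU_j\Big)\le\sqrt{RB_I}.\tag{7}$$

First take $I=\{j:\nu_j>\nu_h\}$, for which $\sum_{j\in I}p_j<\epsilon$. Since $A=\sum_{i<k}p_ip_k(\nu_i-\nu_k)^2$, we have $\sum_ip_i(\nu_i-\nu_h)^2\le A/p_h\le2A$. By (2), Lemma 4.1(3) and Cauchy–Schwarz,

$$C_I\le\sum_{j\in I}p_j\sum_{i\ne j}w_{ji}|\nu_i-\nu_h|\le\sqrt{2A}\sum_{j\in I}p_j^{3/2}\sigma_j\le\sqrt{2\epsilon AB_I}.$$

So (7) gives $\sqrt{B_I}\le\sqrt R+\sqrt{2\epsilon A}$.

Next, only indices in $I$ contribute positively to $C_h$. By (3) and parts 3 and 4 of Lemma 4.1,

$$\begin{aligned}C_h&\le d_h^2+\sum_{i\in I}w_{hi}w_{ih}\\&\le d_h^2+\Big(\sum_{i\in I}\frac{w_{hi}^2}{p_i}\Big)^{1/2}\Big(\sum_{i\in I}p_iw_{ih}^2\Big)^{1/2}\le2\epsilon B_h+\sqrt{B_hB_I}.\end{aligned}$$

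The last step uses $w_{ih}^2\le p_hp_i\sigma_i^2$. Applying (7) to $\{h\}$ now gives $(1-2\epsilon)\sqrt{B_h}\le2\sqrt R+\sqrt{2\epsilon A}$. Hence $B_h\le32R+16\epsilon A$.

Adding the three groups,

$$B\le(32+1/\delta)R+16\epsilon A+W/(1-2\epsilon).$$

Because $a=(a+b)-b$, we also have $\max(A,B)\le(1+\epsilon)B+(1+1/\epsilon)R$. Substitute the bound on $B$ and absorb the term in $A$ on the left. The coefficient of $R$ depends only on $\epsilon$. The coefficient of $W$ is

$$\frac{1+\epsilon}{(1-2\epsilon)\big(1-16\epsilon(1+\epsilon)\big)},$$

which is at most $\beta$ for small $\epsilon$. □

**Theorem 4.5.** *For sample averages of independent RVs with $m\ge2$ private samples per set,*

$$\Gamma\le\Big(\frac12+o(1)\Big)\sqrt{\frac m{m-1}}\;K^{3/2}\qquad(K\to\infty),$$

*uniformly in $m$, $n$, $N$ and the laws of the RVs. For $n=0$ and every $m\ge2$, the bound is asymptotically attained by one Bernoulli RV and one constant, with parameters depending on $K$ and $m$.*

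*Proof.* Put $\Delta=LR+D+H$. Then $R\le\Delta/L$ and $D\le\Delta$. The inequality of arithmetic and geometric means gives $W\le\Delta/(2\sqrt{\lambda L})$. By Lemma 4.4,

$$LA+B+D\le K\max(A,B)+D\le\Big(2c_\beta+1+\frac{\beta K}{2\sqrt{\lambda L}}\Big)\Delta.$$

Use (1), let $K\to\infty$, and then let $\beta\downarrow1$.

For the example, put $\theta=2/\sqrt{\lambda L}$ and take $K$ large enough that $\theta<1/2$. Let $X_1$ be Bernoulli with mean $\theta/m$. Multiplying all estimates by $m$ does not change the gain, and makes $U_1=Z$ binomial with mean $\theta$. Put $p=\mathrm P(Z\ge1)$, so that $\theta-\theta^2/2\le p\le\theta$. Choose the constant $X_2$ so that $U_2=\theta+p\in(0,1)$. Then $J=1$ exactly when $Z\ge1$, and

$$a=-p(\mathbf 1\{Z\ge1\}-p),\qquad b=p(Z-\theta).$$

It follows that $A=p^3(1-p)$ and $H\le D\le\theta^2$. For integers $z\ge0$ we have $(z-1)_+^2\le\binom z2+\binom z3$, so

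$$R=p^2\operatorname{Var}\big((Z-1)_+\big)\le\theta^2\big(\lambda\theta^2/2+\theta^3/6\big).$$

By (1), uniformly in $m\ge2$,

$$\Gamma\ge(1-O(\theta))\frac{KL\theta^3}{L\lambda\theta^4/2+2\theta^2}=(1-O(\theta))\frac K2\sqrt{\frac L\lambda}.\qquad\square$$

**Insights on the growth rates.** By (1), $\operatorname{Var}\bar T$ consists of a term $R/K$ and a term of order $1/K^2$. A two-valued estimate can make $R$ vanish, which produces a gain of order $K^2$. Averaging as few as two samples prevents this, and the best compromise gives order $K^{3/2}$. Gaussian noise keeps $R$ comparable to $A+B$, which restricts the gain to order $K$.

## 5 ILLUSTRATIVE EXAMPLES

The following examples have $K=N=2$, as in the original two-set interleaving scheme.

**A coin and a constant.** Take $n=0$ and $m=1$. Let $X_1$ be a fair coin with values 0 and 1, and let $X_2\equiv1$. CE equals 0 with probability $1/4$ and 1 otherwise, so its variance is $3/16$. Interleaved CE equals $1/2$ or 1 with equal probability, so its variance is $1/16$. If instead $X_1\equiv0$ and $X_2$ is the coin, then $T_1=T_2=U_2^1U_2^2$. Disjoint sets therefore allow both $\Gamma=3$ and $\Gamma=1$.

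**Sample averages beat one half at every coupling ratio below 1.** Fix any $n\ge0$ and $m\ge1$. Put $s=n+m$ and $r=1/(s+1)$. Let $X_1=-1$ with probability $r$ and $X_1=0$ otherwise, and let $X_2\equiv0$.

The estimate $T_1$ is nonzero only when $S_1$ contains no $-1$ and $S_2$ contains at least one. Hence $T_1T_2=0$. The binomial moments give

$$\tau:=\frac{(\mathbb ET_1)^2}{\mathbb ET_1^2}=(1-r)^s\frac{mr}{1-r+mr}=\Big(\frac s{s+1}\Big)^s\frac{1-\eta}2>\frac{1-\eta}{2\mathrm e}.$$

Therefore

$$\Gamma=\frac{1-\tau}{1/2-\tau}>2+\frac{1-\eta}{\mathrm e-1+\eta}.$$

At $\eta=0$, the gain exceeds $2.58$ for every sample size.

**Unequal Gaussian variances.** Take $n=0$, $U_1\sim\mathcal N(-1,1)$ and $U_2\equiv0$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $p=\Phi(-1)$. Then $\mathbb ET_1=-p$, $\mathbb ET_1^2=2p$ and $\mathbb E[T_1T_2]=(\varphi(1)-p)^2$. This gives $\Gamma\approx2.13$. By continuity, the gain still exceeds 2 when $U_2$ has a small positive variance. The bound $\Gamma\le K$ in Theorem 4.2 can thus fail when the variances differ.

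**Dependent RVs admit no limit.** Take $n=0$ and $m=1$, and sample $(X_1,X_2)$ jointly. Let the pair equal $(1,1)$ with probability $r$ and $(-1,0)$ otherwise. If $I_k$ indicates the first outcome in $S_k$, then

$$T_1=I_2-I_1+I_1I_2,\qquad\bar T=I_1I_2.$$

Hence $\Gamma\sim2/r$ as $r\to0$. Independence cannot be dropped from Theorem 3.2.

## 6 CONCLUSION AND FUTURE WORKS

For independent RVs and equally sized sets, interleaved CE can reduce the variance to one third and no further. The figure of one half is a valid limit for the equal-variance Gaussian averages on which it was tested. With $K$ sets the largest gain is exactly $G_K\sim K^2/2$. For averages over disjoint sets of $m\ge2$ samples, it is asymptotic to $\frac12\sqrt{m/(m-1)}\,K^{3/2}$.

Two questions remain open. The first is the largest gain of sample averages at a prescribed $\eta>0$; for two sets we have placed it between $2+(1-\eta)/(\mathrm e-1+\eta)$ and $3$. The second concerns interleaved Q-learning, where bootstrapping makes the action values dependent. Our theorems do not cover its iterates, and the last example shows that a limit there would have to use the structure of that dependence.
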